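# A Unified Short Proof for Influence-Function Audits of Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

The disparity that a classifier creates between two groups depends on how its inputs are distributed in each group. Wang, Ustun, and Calmon showed that the negative influence function gives the direction in which this disparity falls fastest. They computed this function for five discrimination metrics and bounded the error of estimating it. In this paper, we give a short, self-contained proof of all three results. We write the five influence functions as a single formula, so that one Lipschitz estimate replaces the metric-by-metric error analysis. The proof uses only elementary calculus and the Cauchy–Schwarz and Hoeffding inequalities. It needs fewer assumptions for plug-in estimators, and it controls a term that the original argument leaves out.

## 1. Introduction

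A classifier can perform unevenly across groups even when it never sees group membership. Suppose, for instance, that a lender's model rewards a long credit history, and that one group tends to have shorter histories. An auditor can look for such a proxy by asking which small reweighting of that group would narrow the gap the most.

Wang, Ustun, and Calmon answer this question in *Auditing Discrimination with Influence Functions*, cited below as WUC. Their main result is spread over three statements: steepest descent (their Proposition 2), closed forms (their Proposition 4), and generalization (their Proposition 5). We prove all three. The simplifications are as follows.

1. **One formula.** Each of the five influence functions has the form $w(g-r)/a$, where $w,g$ are explicit functions and $a,r$ are averages (Proposition 2). The calculation replaces three lemmas of WUC. It also verifies the differentiability that their proof of steepest descent assumes.

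2. **One error estimate.** WUC bound the estimation error through three separate chains of inequalities. We apply a single Lipschitz estimate to the common formula (Proposition 3). For plug-in estimators, this removes two of their three assumptions on estimation accuracy. It also covers the whole influence function of distribution alignment, of which they bound one summand.

3. **One conditioning inequality.** A one-line inequality bounds the errors of all the empirical conditional distributions and gives the sample bound (Proposition 4).

### Related Work

Correction functions were introduced for KL objectives by Wang et al. (2018) and linked to influence functions in WUC. Wang et al. (2019) use them to repair classifiers. That paper lists one formula per metric, and its formulas for the error rates, like Equation (25) of WUC, already have the shape used here. Celis et al. (2018) treat many fairness metrics together as linear-fractional functions, with the aim of training classifiers.

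The individual tools are standard. Linearizing a ratio is classical in survey sampling (see e.g., Deville, 1999). Kennedy (2022) explains how to obtain influence functions from ordinary differentiation rules on a discrete space. The Cauchy–Schwarz step appears in WUC and in semiparametric efficiency theory (Kennedy, 2022, Section 3.3), and it expresses the fact that influence functions are Fisher–Rao gradients (see e.g., Mukhin, 2025). We claim no new idea in that step. Bounding the $\ell_1$ error of an empirical distribution by a union bound over events is also well known (Weissman et al., 2003; Canonne, 2020). Our contribution is to reduce the error analysis of all five metrics, including the KL-based one, to a single case.

## 2. Framework

Let $X$ be a feature vector with finite support $\mathcal X$. Let $S$, $Y$, and $\hat Y$ be the binary sensitive attribute, outcome, and prediction. Both groups have positive probability, and $\hat Y$ is independent of $(S,Y)$ given $X$. We write

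$$P=P_{X|S=0},\qquad P_1=P_{X|S=1},$$

$$h(x)=P_{\hat Y|X}(1|x),\qquad \eta(x)=P_{Y|X,S=0}(1|x),\qquad s(x)=P_{S|X}(1|x).$$

For functions $\mu,u$ on a finite set, let $\mu[u]=\sum_x\mu(x)u(x)$ and $|\mu|_1=\sum_x|\mu(x)|$. We set $\|u\|_p=P[|u|^p]^{1/p}$ and $\operatorname{logit}t=\log\frac{t}{1-t}$. The rates of positive prediction are $q_0=P[h]$ and $q_1=P_1[h]$.

### 2.1 Discrimination Metrics

We write $\mathsf M(Q)$ for the value of a metric when $P$ is replaced by $Q$, with $h$, $P_{Y|X,S}$, and $P_1$ held fixed. Distribution alignment, with parameter $\lambda\ge0$, is

$$\mathsf M(Q)=\mathrm D_{\rm KL}\big(\mathrm{Ber}(Q[h])\,\|\,\mathrm{Ber}(q_1)\big)+\lambda\,\mathrm D_{\rm KL}(Q\,\|\,P_1).\tag{1}$$

Each of the other four metrics is a performance measure on group $0$ minus the same measure on group $1$. Conditioning on $X$ gives

$$\mathsf M(Q)=\frac{Q[wg]}{Q[w]}-\text{constant},\tag{2}$$

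with the weight $w$ and score $g$ in Table 1. The last row assigns a weight and a score to (1) as well.

| Metric | Measure within a group | $w$ | $g$ |
|---|---|---|---|
| Calibration Error (CAL) | $\mathbb E\lvert \Pr(Y=1\mid X,S)-h(X)\rvert$ | $1$ | $\lvert\eta-h\rvert$ |
| False Discovery Rate (FDR) | $\Pr(Y=0\mid\hat Y=1)$ | $h$ | $1-\eta$ |
| False Negative Rate (FNR) | $\Pr(\hat Y=0\mid Y=1)$ | $\eta$ | $1-h$ |
| False Positive Rate (FPR) | $\Pr(\hat Y=1\mid Y=0)$ | $1-\eta$ | $h$ |
| Distribution Alignment (DA) | see (1) | $1$ | $(\operatorname{logit}q_0-\operatorname{logit}q_1)h-\lambda\operatorname{logit}s$ |

*Table 1: Weights and scores for the five metrics of WUC.*

For these metrics we assume that $P[w]>0$ and that all arguments of $\operatorname{logit}$ lie in $(0,1)$. These are the conditions under which the closed forms of WUC are defined. Terms multiplied by $\lambda$ are omitted when $\lambda=0$.

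### 2.2 Influence Functions

We call $v:\mathcal X\to\mathbb R$ a *direction* if $P+\epsilon v$ is a distribution for all small $\epsilon>0$. In particular, $v[1]=0$. For any metric $\mathsf M$, let

$$\partial_v\mathsf M=\lim_{\epsilon\downarrow0}\frac{\mathsf M(P+\epsilon v)-\mathsf M(P)}{\epsilon}.$$

**Definition 1.** The *influence function* is $\psi(x)=\partial_{\delta_x-P}\mathsf M$, where $\delta_x$ is the point mass at $x$. A *correction function* $\phi$ minimizes $\partial_{fP}\mathsf M$ over all $f$ with $P[f]=0$ and $\|f\|_2=1$.

**Definition 2.** The metric $\mathsf M$ is *differentiable* at $P$ if there is a function $G$ such that $\partial_v\mathsf M=v[G]$ for every direction $v$.

This is the Gateaux representation that WUC assume in their Appendix A.2. They state it for directions $Q-P$, and every direction is a positive multiple of one of these.

**Proposition 1** (WUC, Proposition 2). *Let $\mathsf M$ be any metric that is differentiable at $P$, with $\operatorname{Var}[\psi(X)|S=0]\ne0$. Then the correction function is unique on the support of $P$, and is given by*

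$$\phi=\frac{-\psi}{\sqrt{\operatorname{Var}[\psi(X)|S=0]}}.$$

All proofs are in Appendix A.

## 3. Computing Influence Functions

The following formula covers every row of Table 1.

**Proposition 2** (WUC, Proposition 4). *Each metric in Table 1 is differentiable at $P$, and*

$$\psi=\frac{w\,(g-r)}{a},\qquad\text{where }a=P[w]\text{ and }r=\frac{P[wg]}{a}.\tag{3}$$

For DA and CAL, this reads $\psi=g-P[g]$, which gives Equations (8) and (9) of WUC. For the error rates, it reads $\psi=(P[w]\,wg-P[wg]\,w)/P[w]^2$, which gives their Equations (10)–(12).

## 4. Generalization Bounds

Let $\theta$ be the conditional distribution that the auditor has to learn: $\theta=s$ for DA, and $\theta=\eta$ otherwise. The auditor holds a distribution $\hat P$, a function $\hat\theta:\mathcal X\to[0,1]$, and, for DA, a number $\hat q_1$. Put $\hat q_0=\hat P[h]$. Substituting these estimates into Table 1 and (3) defines $\hat w,\hat g,\hat a,\hat r$, and $\hat\psi$. When $\hat P$ and $\hat q_1$ are empirical, these are the estimators (37)–(41) of WUC.

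The constants depend on how close the formulas are to being singular.

**Definition 3.** A number $\kappa\in(0,\frac12]$ is a *margin* if $a,\hat a\ge\kappa$ and, for DA, the values of $s,q_0,q_1$ and of their estimates lie in $[\kappa,1-\kappa]$.

The symbol $\lesssim$ hides a factor that depends only on $\kappa$ and $\lambda$. We measure the error in the marginals by

$$\Delta=\begin{cases}|\hat P-P|_1+|\hat q_1-q_1|&\text{for DA},\\ |\hat P-P|_1&\text{otherwise.}\end{cases}$$

**Proposition 3** (WUC, Proposition 5, first bound). *For each metric in Table 1, each margin $\kappa$, and each $p\ge1$,*

$$\|\hat\psi-\psi\|_p\lesssim\|\hat\theta-\theta\|_p+\Delta.$$

*In particular, if $\Delta\le C\|\hat\theta-\theta\|_p$, then $\|\hat\psi-\psi\|_p\lesssim(1+C)\|\hat\theta-\theta\|_p$.*

The last assertion is Equation (13) of WUC. They introduce their margins and their assumptions on the marginals in the course of their proof. Appendix B compares the hypotheses.

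For the sample bound we use the sampling scheme of WUC. For DA, let $Z=S$ and $\mu=P_{X,S}$. Otherwise, let $Z=Y$ and $\mu=P_{X,Y|S=0}$. Let $\hat\mu$ be the empirical distribution of $m$ independent draws of $(X,Z)$ from $\mu$. The *empirical estimates* $\hat P,\hat\theta,\hat q_1$ are computed from $\hat\mu$ as $P,\theta,q_1$ are computed from $\mu$. A conditional distribution given an unobserved event may be chosen arbitrarily.

**Proposition 4** (WUC, Proposition 5, second bound). *Fix a metric in Table 1 and $\beta\in(0,1)$. With probability at least $1-\beta$, the empirical estimates satisfy, for every margin $\kappa$,*

$$\|\hat\psi-\psi\|_1\lesssim\sqrt{\frac{|\mathcal X|-\log\beta}{m}}.$$

This is Equation (14) of WUC, here with no assumption on $\Delta$.

## 5. Discussion

To first order, all five metrics are weighted averages. Their influence functions therefore depend on the data only through a weight, a score, and two expectations, and the generalization bounds follow because this dependence is Lipschitz. The same proofs cover any metric of the form (2) in which $w\ge0$ and $g$ are Lipschitz functions of $(h,\eta)$. Examples are statistical parity ($w=1$, $g=1-h$) and the false omission rate ($w=1-h$, $g=\eta$).

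## Appendix A. Proofs

### A.1 Proof of Proposition 1

*Proof.* Taking $v=\delta_x-P$ in Definition 2 gives $\psi=G-P[G]$. Thus $\psi$ has mean zero and variance $\|\psi\|_2^2$. If $P[f]=0$ and $\|f\|_2=1$, the Cauchy–Schwarz inequality gives

$$\partial_{fP}\mathsf M=P[fG]=P[f\psi]\ge-\|\psi\|_2 .$$

Equality holds exactly when $f=-\psi/\|\psi\|_2$ on the support of $P$, and this $f$ satisfies both constraints. □

### A.2 Proof of Proposition 2

*Proof.* For (2), the quotient rule gives

$$\partial_v\mathsf M=\frac{v[wg]-r\,v[w]}{a}=v\Big[\frac{w(g-r)}{a}\Big].\tag{4}$$

For (1), use $\frac{d}{dt}\big(t\log\frac tc\big)=1+\log\frac tc$ and $v[1]=0$ to get

$$\partial_v\mathsf M=(\operatorname{logit}q_0-\operatorname{logit}q_1)\,v[h]+\lambda\,v[\log(P/P_1)].$$

By Bayes' rule, $\log(P/P_1)$ and $-\operatorname{logit}s$ differ by a constant. Hence $\partial_v\mathsf M=v[g]=v[g-r]$, which is (4) with $w=a=1$.

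In both cases Definition 2 holds with $G=w(g-r)/a$. Since $P[G]=0$, we have $\psi=G$. □

### A.3 Proof of Proposition 3

*Proof.* The function $\operatorname{logit}$ is bounded and Lipschitz on $[\kappa,1-\kappa]$, and for DA we have $|\hat q_i-q_i|\le\Delta$ for $i=0,1$. So Table 1 shows that $|w|,|g|,|\hat w|,|\hat g|\lesssim1$ and that, pointwise,

$$|\hat w-w|+|\hat g-g|\lesssim|\hat\theta-\theta|+\Delta.\tag{5}$$

By boundedness, $|\hat w\hat g-wg|$ obeys the same bound. Therefore, for $u=w$ and for $u=wg$,

$$\big|\hat P[\hat u]-P[u]\big|\le P\big[|\hat u-u|\big]+\big|(\hat P-P)[\hat u]\big|\lesssim\|\hat\theta-\theta\|_1+\Delta.\tag{6}$$

By (3), $\psi=F(w,g,P[w],P[wg])$ with $F(w,g,a,b)=w(ag-b)/a^2$, and likewise for $\hat\psi$. Both sets of arguments lie in a compact box, determined by $\kappa$ and $\lambda$, on which $a\ge\kappa$. On this box $F$ is smooth, hence Lipschitz. So (5) and (6) give

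$$|\hat\psi-\psi|\lesssim|\hat\theta-\theta|+\|\hat\theta-\theta\|_1+\Delta.$$

Take $\|\cdot\|_p$ of both sides and use $\|\cdot\|_1\le\|\cdot\|_p$. □

### A.4 Proof of Proposition 4

We use the inequality of Hoeffding (1963): for a fixed event $A$ and $\tau>0$,

$$\Pr\big(\hat\mu(A)-\mu(A)\ge\tau\big)\le e^{-2m\tau^2}.$$

*Proof.* Let $t=|\hat\mu-\mu|_1=2\max_A(\hat\mu(A)-\mu(A))$. A union bound over the $4^{|\mathcal X|}$ events $A\subseteq\mathcal X\times\{0,1\}$ shows that, with probability at least $1-\beta$,

$$t\le\sqrt{2(|\mathcal X|\log4-\log\beta)/m}.$$

By Proposition 3, it remains to show that $\|\hat\theta-\theta\|_1+\Delta\lesssim t$.

Let $u$ be a $[0,1]$-valued function of $(X,Z)$. Let $c$ and $\hat c$ be its conditional means given an event $B$, under $\mu$ and $\hat\mu$ respectively. We have $\hat\mu[\mathbb 1_B(u-\hat c)]=0$, even if $B$ is unobserved. Hence

$$\mu(B)\,|c-\hat c|=\big|(\mu-\hat\mu)[\mathbb 1_B(u-\hat c)]\big|\le\sum_{B}|\mu-\hat\mu|.\tag{7}$$

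Taking $u=Z$ and $B=\{X=x\}$, and summing over $x$, gives $\mu_X[|\hat\theta-\theta|]\le t$, where $\mu_X$ is the $X$-marginal of $\mu$.

For metrics other than DA, $\mu_X=P$. Also $\Delta\le t$, since marginalizing does not increase $\ell_1$ distance, so we are done.

For DA, the margin on $s$ gives $\mu(S=i)\ge\kappa$ for $i=0,1$. Thus $P\le\mu_X/\kappa$, and so $\|\hat\theta-\theta\|_1\le t/\kappa$. Applying (7) with $B=\{S=i\}$ bounds $|\hat q_1-q_1|$, and $|\hat P(A)-P(A)|$ for every $A\subseteq\mathcal X$, by $t/\kappa$. Hence $\Delta\le3t/\kappa$. □

## Appendix B. Further Discussion of Assumptions

This appendix checks that our statements have the full strength of those proved in WUC. It is not used in Appendix A.

### B.1 Differentiability

Proposition 1 fails if one assumes only that the directional derivatives exist. Take $P$ uniform on $\{1,2,3\}$ and

$$\mathsf M(Q)=Q(1)-\min_{i<j}|Q(i)-Q(j)|.$$

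The minimum vanishes along each direction $\delta_x-P$, so $\psi=(2,-1,-1)/3$. The perturbation $-\psi/\|\psi\|_2$ has slope $-\sqrt2/3$, whereas $f=\sqrt{3/2}\,(-1,0,1)$ has slope $-\sqrt6/3$. So the differentiability assumed in WUC and in Proposition 1 cannot be dropped.

### B.2 Errors in the Marginals

Assumption (20) of WUC bounds the unweighted $\ell_p$ norm of $\hat P-P$ by a constant times $\|\hat\theta-\theta\|_p$. Their proof uses this in $\ell_1$ form, as we do. For $p>1$, the $\ell_1$ form follows by Hölder's inequality with a factor $|\mathcal X|^{1-1/p}$.

Their assumptions (21) and (22) impose the same bound on $|\hat a-a|$ and $|\hat r-r|$. For plug-in estimates, these follow from (20) by (6). If $\hat a\in[\kappa,1]$ and $\hat r\in[0,1]$ are obtained in some other way, as their estimator (26) permits, then those two assumptions take the place of (6). The last step of A.3 is then applied to $w(g-r)/a$.

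For DA, WUC set aside the summand involving $h$ on the grounds that it is easier to estimate, and bound only the summand involving $s$. Their bound is the case $h\equiv\frac12$, $\hat q_1=\frac12$, $\lambda=1$ of Proposition 3.

A bound on the full function must account for $\hat q_1$. Indeed, if $\hat P=P$ and $\hat s=s$ but $\hat q_1\ne q_1$, then $\hat\psi\ne\psi$ for every nonconstant $h$. No extra assumption is needed, however, when the estimates come from a single joint distribution of $(X,S)$. In that case Bayes' rule gives

$$q_1=\frac{P[\rho h]}{P[\rho]},\qquad \rho=\frac{s}{1-s}\in[\kappa,1/\kappa],$$

and the same formula holds for the estimates. Applying (6) with $u=\rho$ and $u=\rho h$, and with $|\hat P-P|_1$ in place of $\Delta$, yields $|\hat q_1-q_1|\lesssim\|\hat s-s\|_1+|\hat P-P|_1$.

### B.3 Margins

The constants of WUC also depend on true and estimated margins, through their quantity $m_X$ and through the denominators absorbed in their Equation (28). The margins on $q_0$ and $q_1$ are needed only for the summand that they set aside. Some condition on the estimates is unavoidable. For example, the empirical FNR formula is undefined if every sampled outcome is $0$.

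The high-probability event in A.4 does not involve $\kappa$, so $\kappa$ may depend on the sample, as it does in WUC. A deterministic constant is also available if one knows a $\kappa$ for which the true quantities satisfy Definition 3. Replace $\hat a$ by $\max(\hat a,\kappa)$ throughout, and project $\hat s,\hat q_0,\hat q_1$ onto $[\kappa,1-\kappa]$. None of these operations increases the error of the quantity it changes. The proofs in A.3 and A.4 therefore apply to the clipped estimator with no margin condition on the sample.

## References

Clément L. Canonne. A short note on learning discrete distributions. *arXiv:2002.11457*, 2020.

L. Elisa Celis, Lingxiao Huang, Vijay Keswani, and Nisheeth K. Vishnoi. Classification with fairness constraints: A meta-algorithm with provable guarantees. *arXiv:1806.06055*, 2018.

Jean-Claude Deville. Variance estimation for complex statistics and estimators: Linearization and residual techniques. *Survey Methodology*, 25(2), 1999.

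Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Edward H. Kennedy. Semiparametric doubly robust targeted double machine learning: A review. *arXiv:2203.06469*, 2022.

Yaroslav Mukhin. Kernel von Mises formula of the influence function. In *Advances in Neural Information Processing Systems*, 2025.

Hao Wang, Berk Ustun, and Flavio P. Calmon (WUC). Auditing discrimination with influence functions. Manuscript, Harvard University.

Hao Wang, Berk Ustun, and Flavio P. Calmon. On the direction of discrimination: An information-theoretic analysis of disparate impact in machine learning. *arXiv:1801.05398*, 2018.

Hao Wang, Berk Ustun, and Flavio P. Calmon. Repairing without retraining: Avoiding disparate impact with counterfactual distributions. In *International Conference on Machine Learning*, 2019. arXiv:1901.10501.

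Tsachy Weissman, Erik Ordentlich, Gadiel Seroussi, Sergio Verdú, and Marcelo J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Labs, 2003.
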